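# Compressed Decentralized Learning of Conditional Mean Embeddings: Exact Limits, Sharp Stability Bounds and a Consistent Variant

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional mean embedding (CME) operators are built from two kernel covariance operators. Hou, Sanjari, Dahlin and Bose proposed a consensus algorithm in which networked agents estimate these covariances while exchanging only projections onto sparse dictionaries. They proved that the iterates stay bounded and left their long-run behavior and error open. For all irreducible doubly stochastic weights, we give the asymptotic trajectory in closed form and an explicit stability bound. On every network, this bound is asymptotically tight within a factor of two, and its leading constant is exact for symmetric weights. The limit, however, can be wrong. For i.i.d. data with atomless inputs and normalized, strictly positive definite kernels, it is inconsistent at every fixed coherence level $\gamma$. We show that scanning the samples in a common random order removes this defect. With normalized kernels, aperiodic weights and $n$ i.i.d. samples split evenly among $m$ agents, each covariance estimate then has limiting mean squared error at most $(1+m(1-\gamma^2))/n$. Every agent can thus attain the pooled rate while transmitting a number of reals that does not grow with $n$.

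## 1 Introduction

Conditional mean embeddings represent conditional distributions as linear operators between reproducing kernel Hilbert spaces (RKHS) (Song et al. 2009). Applied to consecutive states of a Markov process, they yield data-driven approximations of the Koopman and Perron–Frobenius operators (Klus, Schuster, and Muandet 2020). Their empirical versions contain one term for each sample, so they are expensive to share when the samples are spread over a network.

Sparsification reduces this cost. The coherence rule of Richard, Bermudez, and Honeine (2009) retains a sample only if it differs enough from those already retained. Sparse CME and Koopman estimators have error guarantees when one learner holds all the data (Hou, Bose, and Vaidya 2021; Hou et al. 2023b, 2024).

Our subject is the decentralized algorithm of Hou et al. (2023a). Each agent builds its own coherent dictionary, transmits projections onto it, and keeps the projection residual. For irreducible, aperiodic, doubly stochastic weights, their main theorem makes three assertions:

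- The network average is preserved.
- The dictionaries settle within the length of the longest path in the network.
- The estimates are bounded, with an unspecified constant.

They ask whether the estimates approach fixed points or periodic orbits, and how far they end up from the true operators.

The update rule comes from quantized averaging (Frasca et al. 2009). Later analyses of compressed gossip and error feedback (Koloskova, Stich, and Jaggi 2019; Berg Thomsen, Taylor, and Dieuleveut 2026) need a compressor whose relative error is uniformly below one, which excludes projection onto a fixed proper subspace. The closest work is on projected consensus (Nedić, Ozdaglar, and Parrilo 2010; Mou, Liu, and Morse 2015). The *transmitted* projections obey that recursion, so their convergence under positive self-weights is known. The *estimates* also accumulate every past projection residual, and this sum is what we must control. Random-feature methods (Xu et al. 2021) avoid private dictionaries by fixing a shared feature space in advance.

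The main contribution of this paper is a sharp form of the theorem of Hou et al. (2023a). Theorem 1 drops aperiodicity, identifies the asymptotic trajectory of each agent, finds the exact worst-case settling time on every graph, and gives matching upper and lower bounds on the stability constant. Theorem 2 shows that the limit is inconsistent at fixed $\gamma$ for i.i.d. data with atomless inputs and a strictly positive definite input kernel. Theorem 3 changes only the dictionary stage. It obtains the stability constant $\sqrt2$ and, for evenly split i.i.d. data and aperiodic weights, the pooled rate with communication independent of the sample size. That stage uses the random greedy method for maximal independent sets (Blelloch, Fineman, and Shun 2012; Fischer and Noever 2018), and exchanges small local solutions as in constraints consensus (Notarstefano and Bullo 2011).

## 2 Preliminaries: CME and Coherence

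**Covariance and CME operators.** Let $\mathbb X,\mathbb Y$ be compact subsets of Euclidean spaces. Let $\kappa_1,\kappa_2$ be continuous positive semi-definite kernels on them, with feature maps $\phi,\psi$. Throughout, the kernels are normalized so that $\kappa_1(x,x)=\kappa_2(y,y)=1$. For $z=(x,y)$, put

$$\varphi_{XX}(z)=\phi(x)\otimes\phi(x),\qquad \varphi_{YX}(z)=\psi(y)\otimes\phi(x).$$

For $\star\in\{XX,YX\}$, $\varphi_\star(z)$ is a unit vector in a space $\mathcal H$ of Hilbert–Schmidt operators. We write $\|\cdot\|$ for Hilbert space norms, including the Hilbert–Schmidt norm, and $\|\cdot\|_{\rm op}$ for operator norms. We omit $\star$ when a statement applies to both choices.

For $Z\sim\mathbb P_{XY}$ and $\varepsilon>0$, the covariance operators and the regularized CME operator are

$$\mathcal C_\star=\mathbb E\,\varphi_\star(Z),\qquad \mathcal U_\varepsilon=\mathcal C_{YX}(\mathcal C_{XX}+\varepsilon I)^{-1}.$$

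**Coherent dictionaries.** Fix $\gamma\in(0,1)$. Two samples *conflict* if

$$|\kappa_1(x,x')\kappa_2(y,y')|>\sqrt\gamma .$$

In particular, each sample conflicts with itself. A set is *coherent* if no two distinct members conflict. By compactness and continuity, coherent sets have a finite maximum size $M=M(\gamma)$. The map $\mathrm{CMP}$ scans a list and retains each sample that conflicts with no sample retained earlier.

Suppose that $z$ conflicts with a member $z'$ of a dictionary. Then $|\langle\varphi_\star(z),\varphi_\star(z')\rangle|>\gamma$ for both choices of $\star$. The orthogonal projection $P$ onto the span of the dictionary's features therefore satisfies the standard covering bound

$$\|(I-P)\varphi(z)\|\le\eta:=\sqrt{1-\gamma^2}.\tag{1}$$

Hou et al. (2023a) prune the Gram matrix of the product kernel, as we do. Their displayed condition can also be read as testing the two coordinates separately. Theorem 1 holds under either reading, while Theorems 2 and 3 use the product test.

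## 3 Two Algorithms for Compressed Decentralized Learning of the CME Operator

Consider $m\ge2$ agents on a connected undirected graph $\mathcal G$ of diameter $\Delta$, and let $\mathcal N^i$ be the set of neighbors of agent $i$. The weight matrix $W=(w_{ij})$ is irreducible and doubly stochastic, and its off-diagonal entries are supported on the edges of $\mathcal G$.

Agent $i$ owns a nonempty list $\mathcal D^i(0)$ of samples. Let $C^i(0)$ be the mean of $\varphi$ over this list, and set

$$\bar C=\frac1m\sum_iC^i(0),\qquad \delta=\max_i\|C^i(0)\|.$$

We call the method of Hou et al. (2023a) *Algorithm 1*. It has two stages, whose rounds we count separately by $r$ and $t$.

**Dictionary passing:** Agent $i$ starts from $\widehat{\mathcal D}^i(0)=\mathrm{CMP}(\mathcal D^i(0))$. In round $r\ge1$, it forms

$$\mathcal D^i(r)=\mathcal D^i(r-1)\cup\bigcup_{j\in\mathcal N^i}\widehat{\mathcal D}^j(r-1).\tag{2}$$

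It obtains $\widehat{\mathcal D}^i(r)$ by applying $\mathrm{CMP}$ to its own dictionary $\widehat{\mathcal D}^i(r-1)$, followed by the dictionaries just received.

**Coefficient passing:** Let $S_i\subset\mathcal H$ be the span of the features in the final dictionary of agent $i$, and let $P_i$ be the orthogonal projection onto $S_i$. The agent transmits $\widehat C^i(t)=P_iC^i(t)$ and updates

$$C^i(t+1)=C^i(t)-\widehat C^i(t)+\sum_jw_{ij}\widehat C^j(t).\tag{3}$$

Since the columns of $W$ sum to one, the network average remains $\bar C$. Whenever the inverse exists, the agent's CME estimate is

$$U^i_\varepsilon(t)=C^i_{YX}(t)\big(C^i_{XX}(t)+\varepsilon I\big)^{-1}.$$

In Algorithm 1, each agent gives priority to its own samples. Our variant makes the priorities the same for all agents. It needs no leader and no shared random seed, and every transmitted dictionary is still coherent.

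> **Algorithm 2: Compressed decentralized learning with random tags, at agent $i$**
>
> 1. Attach an independent uniform tag in $[0,1]$ to each local sample. Tags travel with their samples.
> 2. In each round $r=0,1,\dots,r_0$, compute $\widehat{\mathcal D}^i(r)$ by applying $\mathrm{CMP}$ to $\mathcal D^i(r)$ in increasing order of tags. The sets $\mathcal D^i(r)$ evolve by (2).
> 3. Run (3) with the dictionary $\widehat{\mathcal D}^i(r_0)$.

## 4 Theoretical Analysis

We equip tuples $s=(s^1,\dots,s^m)\in\mathcal H^m$ with the norm $\|s\|^2=\sum_i\|s^i\|^2$. A matrix $A$ acts on them by $(As)^i=\sum_jA_{ij}s^j$. Put

$$L=I-W,\qquad J=\mathbf 1\mathbf 1^\top/m,\qquad \sigma_t=\|W^t-J\|_{\rm op}.$$

If $W$ is aperiodic, then $\sigma_t\to0$ geometrically.

The network enters our bounds through the constant

$$\chi=\max_i\ \max_{0\ne\alpha\perp\mathbf 1}\frac{|(L\alpha)_i|\,\|\alpha\|}{\alpha^\top L\alpha}.$$

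Let $d=\max_i(1-w_{ii})$, and let $\lambda>0$ be the second smallest eigenvalue of $(L+L^\top)/2$. Lemma 1 in Appendix A shows that

$$\tfrac12\sqrt{d/\lambda}\le\chi\le\sqrt{2d/\lambda}.\tag{4}$$

To describe the dictionaries, let $P_0$ be the orthogonal projection onto $S_0=\bigcap_iS_i$, acting componentwise on tuples. Let $S_i'=S_i\cap S_0^\perp$, with projection $P_i'=P_i-P_0$. Let $P'$ be the orthogonal projection of $\mathcal H^m$ onto $S'=\prod_iS_i'$. Define

$$T=P'W|_{S'},\qquad \theta^2=1-\Big\|\frac1m\sum_iP_i'\Big\|_{\rm op},\qquad K=\frac{\sqrt m\,\chi}{\theta}.$$

The number $\theta\in(0,1]$ measures a Friedrichs-type angle among the subspaces (Badea, Grivaux, and Müller 2011). The constant $\chi$ is a coordinatewise analogue of the reciprocal of the operator cosine of Gustafson (1968).

**Theorem 1.** *Let $W$ be irreducible and doubly stochastic. Algorithm 1 has the following properties.*

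*(a) The spectral radius of $T$ is less than one, and $\|T\|_{\rm op}^2\le1-(1-\sigma_1^2)\theta^2$. The tuple*

$$R=(I-P_0)C(0)-L(I-T)^{-1}P'C(0)$$

*satisfies $R^i\perp S_i$. For all $i$ and $t$,*

$$\big\|C^i(t)-(W^tP_0C(0))^i-R^i\big\|\le K\delta\,\|T^t\|_{\rm op}.$$

*If $W$ is aperiodic or $S_0=\{0\}$, then $C^i(t)\to C^i(\infty):=P_0\bar C+R^i$ and $\widehat C^i(t)\to P_0\bar C$ geometrically.*

*(b) Let $\ell$ be the number of edges of a longest induced path in $\mathcal G$. The sets $\mathcal D^i(r)$ and $\widehat{\mathcal D}^i(r)$ are constant for $r\ge\ell$.*

*(c) For all $i$,*

$$\sup_t\|C^i(t)\|\le(\sqrt2+2K)\delta,\qquad \limsup_{t\to\infty}\|C^i(t)\|\le(\sqrt2+K)\delta.$$

*If $W$ is symmetric, then also $\sup_t\|C^i(t)\|\le(\sqrt2+\sqrt{2m}+K)\delta$.*

*(d) Fix any $\mathcal G$, $W$ and $\gamma$, and take $\kappa_1(x,x')=\kappa_2(x,x')=e^{-(x-x')^2/4}$ on a sufficiently long interval. There are data for which a dictionary changes in round $\ell$. There is also a family of datasets, with one sample per agent and $\delta=1$, along which*

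$$K\to\infty\qquad\text{and}\qquad \max_i\|C^i(\infty)\|/K\to1 .$$

Part (a) rules out limit cycles under the hypotheses of Hou et al. (2023a). For periodic $W$, only the component in $S_0$ can keep oscillating, which accounts for the cycle in their Example 1. On a complete graph, part (b) lowers their settling time from $m-1$ to $1$.

Parts (c) and (d) determine the worst-case stability constant for a fixed network as $\theta\to0$. It is $(1+o(1))K$ for symmetric weights, and lies between $(1-o(1))K$ and $(2+o(1))K$ in general. On a path with Metropolis weights, (4) gives $K\asymp m^{3/2}/\theta$. On no network can the constant be chosen independently of the data.

The proof writes the total change in the estimates as $-Ls$, where $s\in S'$ is a sum of transmitted components. Although $\|s\|$ can have order $\theta^{-2}$, an energy inequality shows that $Ls$ has order at most $\theta^{-1}$. The argument for (a) and (c) applies to arbitrary initial states and arbitrary finite-dimensional subspaces, so it does not need normalized kernels.

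Boundedness of the covariance estimates does not pass to the CME estimates, as the next example shows.

**Example 1.** Take $m=2$, $W=J$ and the kernels of Theorem 1(d). Give agent $i$ the single sample $(x_i,x_i)$, and write $u_i=\phi(x_i)\otimes\phi(x_i)$. Suppose that $g=\langle u_1,u_2\rangle\in(\sqrt\gamma,1)$, so that each agent rejects the other's sample. Induction in (3) gives $\widehat C^i(t)=\big(\frac{1+g}2\big)^tu_i$ and

$$C^1_{XX}(t)=C^1_{YX}(t)=(1-b)u_1+bu_2,\qquad b=\frac12\sum_{k<t}\Big(\frac{1+g}2\Big)^k.$$

On the span of $\phi(x_1)$ and $\phi(x_2)$, this operator has trace $1$ and determinant $b(1-b)(1-g)$. It therefore has the eigenvalue $-\varepsilon$ exactly when

$$b(b-1)(1-g)=\varepsilon(1+\varepsilon).$$

The left side tends to $g/(1-g)$ as $t\to\infty$, and to $0$ as $g\to1$ with $t$ fixed. By the intermediate value theorem, for every $\varepsilon$, every $\gamma$ and every sufficiently large $t$, some dataset leaves $U^1_\varepsilon(t)$ undefined. Nearby datasets make its norm arbitrarily large.

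Large covariance errors also arise from ordinary random data.

**Theorem 2.** *Suppose that $\kappa_1$ is strictly positive definite and that $\mathbb P_X$ has no atoms. Fix $\mathcal G$, $W$ and $\gamma$. Let each agent hold, in order, the first $N$ terms of its own i.i.d. sequence from $\mathbb P_{XY}$, and let these sequences be independent. Almost surely, Algorithm 1 has the following properties.*

*(a) For all sufficiently large $N$, we have $S_0=\{0\}$. Hence $\widehat C^i(t)\to0$ for every agent.*

*(b) For every agent, $\liminf_{N\to\infty}\|C^i_{XX}(\infty)-\mathcal C_{XX}\|>0$.*

*(c) For both choices of $\star$,*

$$\liminf_{N\to\infty}\ \frac1m\sum_i\|C^i_\star(\infty)-\mathcal C_\star\|\ \ge\ \frac{\|\mathcal C_\star\|^2}{\sqrt{1-\gamma^2}}-\|\mathcal C_\star\|.$$

Each agent starts from a consistent estimate, and running Algorithm 1 to convergence destroys that consistency. Since $\mathcal C_{XX}\ne0$, the bound in (c) even diverges as $\gamma\to1$, that is, as the dictionaries become finer. The experiments of Hou et al. (2023a) use at most eight rounds of coefficient passing, so they do not probe this limit.

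The cause is that the agents approximate the same operator in different subspaces. Algorithm 2 removes this cause.

**Theorem 3.** *Let the agents hold $n$ samples in total. Algorithm 2 has the following properties.*

*(a) For any data, there is a number $\Lambda\le M$ such that, for all $r\ge\Delta\Lambda$, every $\widehat{\mathcal D}^i(r)$ equals $\mathrm{CMP}$ of the pooled data in tag order. For every $c>0$, we have $\Lambda\le a_c\log n$ with probability at least $1-n^{-c}$ over the tags, where $a_c$ depends only on $c$.*

*In the remaining parts, assume that $r_0\ge\Delta\Lambda$. The choice $r_0=\Delta M$ always ensures this.*

*(b) For any data and all $i,t$,*

$$\|C^i(t)\|\le\sqrt2\,\delta,\qquad \|C^i(t)-\bar C\|\le\sqrt m\,\sigma_t+2\sqrt{1-\gamma^2}.$$

*(c) If the samples are i.i.d. from $\mathbb P_{XY}$ and each agent holds $n/m$ of them, then*

$$\mathbb E\|C^i_\star(t)-\mathcal C_\star\|^2\le\frac{V_t}n,\qquad V_t=1+m\sigma_t^2+m(1-\gamma^2).$$

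*(d) In the setting of (c), fix $i$, $t$ and $\beta\in(0,1)$, and suppose that $e:=\sqrt{2V_t/(\beta n)}\le\varepsilon/2$. With probability at least $1-\beta$, the estimate $U^i_\varepsilon(t)$ exists and*

$$\|U^i_\varepsilon(t)-\mathcal U_\varepsilon\|\le\big(2\varepsilon^{-1}+\varepsilon^{-3/2}\big)e .$$

For aperiodic $W$, choose $\gamma$ and $t$ so that $1-\gamma^2\le1/m$ and $\sigma_t^2\le1/m$. Every agent then has mean squared error at most $3/n$. The corresponding bound is $1/n$ for the uncompressed pooled estimator and $m/n$ for an isolated agent.

With $r_0=\Delta M$, each link carries $\Delta M+t$ messages in each direction. A message contains at most $M$ tagged samples and $2M$ coefficients. None of these counts depends on $n$, although $M$ can be exponential in the dimension.

Compression causes no bias in (c). The agents average the component inside the common dictionary, and each estimates the remaining component from its own data.

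## 5 Concluding Remarks

We have determined the asymptotic trajectory and the worst-case settling time of the algorithm of Hou et al. (2023a), and given matching bounds on its stability constant. Under the assumptions of Theorem 2, its limit is inconsistent. A common random scanning order makes the stability constant independent of the data and, for i.i.d. samples, restores consistency.

For nonsymmetric weights, a factor of two remains between our upper and lower bounds on $\sup_t\|C^i(t)\|$. We count transmitted real numbers rather than bits, and we do not treat streaming data. Theorem 3(d) concerns the regularized CME operator. Passing to $\varepsilon\to0$ requires source conditions such as those of Li et al. (2022).

## Appendix A: Proof of Theorem 1

Because $W$ is doubly stochastic, $\|W\|_{\rm op}\le1$, $LJ=JL=0$, and

$$E(\alpha):=\alpha^\top L\alpha=\tfrac12\sum_{j,k}w_{jk}(\alpha_j-\alpha_k)^2.$$

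By irreducibility, $E$ is positive definite on $\mathbf 1^\perp$.

**Lemma 1.** *The bounds (4) hold. Moreover, for every $s\in\mathcal H^m$ and every $i$,*

$$\|(Ls)^i\|\,\|s-Js\|\le\chi\,\langle s,Ls\rangle.\tag{5}$$

*Proof.* By Cauchy–Schwarz,

$$(L\alpha)_i^2\le(1-w_{ii})\sum_jw_{ij}(\alpha_i-\alpha_j)^2\le2dE(\alpha).$$

Together with $\|\alpha\|^2\le E(\alpha)/\lambda$ on $\mathbf 1^\perp$, this gives the upper bound in (4).

For the lower bound, give $\mathbf 1^\perp$ the inner product $\langle\cdot,\cdot\rangle_E$ whose squared norm is $E$. Choose $i$ with $L_{ii}=d$, and choose $f\perp\mathbf 1$ with $\|f\|=1$ and $E(f)=\lambda$. Testing on $e_i-\mathbf 1/m$ shows that the functional $\alpha\mapsto(L\alpha)_i$ has norm at least $\sqrt d$. Testing on $f$ shows that $\alpha\mapsto f^\top\alpha$ has norm at least $\lambda^{-1/2}$.

Let $a,b$ be the normalized representers of these functionals, with signs chosen so that $c=\langle a,b\rangle_E\ge0$. For $\alpha=a+b$, the inequality $\|\alpha\|\ge|f^\top\alpha|$ gives

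$$\chi\ge\sqrt{d/\lambda}\ \frac{(1+c)^2}{2(1+c)}\ge\tfrac12\sqrt{d/\lambda}.$$

To prove (5), we use the rank-one decomposition argument of Sturm and Zhang (2003). We may assume that $Js=0$ and $s\ne0$. Let $V$ be the span of the $s^j$. For $v\in V$, put $\alpha(v)=(\langle s^j,v\rangle)_j$. This vector lies in $\mathbf 1^\perp$ and is nonzero when $v\ne0$.

With $\varrho=\|s\|^2/\langle s,Ls\rangle$, the quadratic form

$$q(v)=\|\alpha(v)\|^2-\varrho E(\alpha(v))$$

has trace zero on $V$. It therefore vanishes at some unit vector, and its restriction to the orthogonal complement of that vector again has trace zero. Repeating this step produces an orthonormal basis $(v_k)$ of $V$ with $q(v_k)=0$ for all $k$. By the definition of $\chi$,

$$(L\alpha(v_k))_i^2\le\frac{\chi^2E(\alpha(v_k))^2}{\|\alpha(v_k)\|^2}=\frac{\chi^2}{\varrho}E(\alpha(v_k)).$$

Summing over $k$ gives $\|(Ls)^i\|^2\le\chi^2\langle s,Ls\rangle/\varrho$, which is (5). ∎

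**Lemma 2.** *We have $\theta>0$, and the assertions about $T$ in Theorem 1(a) hold. For every $s\in S'$ and every $i$,*

$$\|(Ls)^i\|\le\frac\chi\theta\,\|(I-T)s\|.\tag{6}$$

*Proof.* The operator $\frac1m\sum_iP_i'$ has finite rank. If its norm were one, some unit vector would lie in $\bigcap_iS_i'=\{0\}$. Hence $\theta>0$.

Let $s\in S'$, and let $\bar s$ be the mean of its components. Then

$$m\|\bar s\|^2=\sum_i\langle s^i,P_i'\bar s\rangle\le\|s\|\sqrt{m(1-\theta^2)}\,\|\bar s\|.$$

Thus $\|Js\|^2\le(1-\theta^2)\|s\|^2$, or equivalently $\|s-Js\|\ge\theta\|s\|$. Since $P'Ls=(I-T)s$, inequality (5) gives

$$\theta\|s\|\,\|(Ls)^i\|\le\chi\langle s,(I-T)s\rangle\le\chi\|s\|\,\|(I-T)s\|.$$

This proves (6). Also,

$$\|Ts\|^2\le\|Ws\|^2\le\|Js\|^2+\sigma_1^2\|s-Js\|^2\le\big(1-(1-\sigma_1^2)\theta^2\big)\|s\|^2.$$

Finally, $T$ is a contraction on a finite-dimensional space. Suppose that $Ts=\omega s$ in the complexification, with $|\omega|=1$. Equality then holds throughout $\|P'Ws\|\le\|Ws\|\le\|s\|$. The first equality gives $Ws=\omega s$. The second forces equality, for each $i$, in

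$$\Big\|\sum_jw_{ij}s^j\Big\|^2\le\sum_jw_{ij}\|s^j\|^2 .$$

By strict convexity, $s^j=\omega s^i$ whenever $w_{ij}>0$. By irreducibility, all components are unimodular multiples of $s^1$. So $s^1$ belongs to every complexified $S_i'$, and $s=0$. ∎

**Proof of (a).** The update (3) reads

$$C(t+1)=C(t)-L(P_0+P')C(t).$$

The projection $P_0$ commutes with $L$, and $P_0P'=P'P_0=0$. Applying $P_0$ and $P'$ in turn gives

$$P_0C(t+1)=WP_0C(t),\qquad P'C(t+1)=TP'C(t).$$

Set $y=P'C(0)$, so that $\|y\|\le\sqrt m\,\delta$. Applying $I-P_0$ to the update and summing over time yields

$$C(t)=W^tP_0C(0)+(I-P_0)C(0)-L\sum_{k<t}T^ky.\tag{7}$$

Therefore $C(t)-W^tP_0C(0)-R=L(I-T)^{-1}T^ty$, and (6) gives the stated error bound.

We have $P_0R=0$ and $P'R=y-(I-T)(I-T)^{-1}y=0$, so $R^i\perp S_i$. The stated limits follow because $W^t\to J$ geometrically when $W$ is aperiodic, and $P_0=0$ when $S_0=\{0\}$. ∎

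**Proof of (b).** An agent scans its own coherent dictionary first, so it never removes a retained sample. A sample that it rejects once is therefore rejected forever. Consequently, a sample enters $\widehat{\mathcal D}^i$ either in the round when it first enters $\mathcal D^i$, or never. Here samples are labeled by their origin, even when their values coincide.

Suppose that $z$ first enters $\mathcal D^{v_r}$ in round $r\ge1$. Some neighbor $v_{r-1}$ has $z$ in its dictionary in round $r-1$. That neighbor did not have it there earlier, since $v_r$ would then have received it earlier. So $z$ first entered $\mathcal D^{v_{r-1}}$ in round $r-1$.

Continuing backward gives a path $v_0,\dots,v_r$ such that $v_k$ first holds $z$ in round $k$, and retains it if $k<r$. An edge between $v_k$ and $v_{k'}$ with $k'>k+1$ would deliver $z$ to $v_{k'}$ in round $k+1$, which is too early. The path is therefore induced, and $r\le\ell$. ∎

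**Proof of (c).** The $i$-th components of the first two terms in (7) are orthogonal, and each has norm at most $\delta$. Their sum has norm at most $\sqrt2\,\delta$.

For $s=\sum_{k<t}T^ky$, we have $(I-T)s=y-T^ty$. By (6),

$$\|(Ls)^i\|\le K\delta\,(1+\|T^t\|_{\rm op}).$$

This proves the first two bounds.

If $W$ is symmetric, then $T$ is self-adjoint. Split $y=y_++y_-$ according to its eigenvalues in $[0,1)$ and in $(-1,0)$, and split $s$ likewise. Since $\|(I-T^t)y_+\|\le\|y_+\|$, inequality (6) gives $\|(Ls_+)^i\|\le K\delta$. For $\tau\in(-1,0)$, we have $|\sum_{k<t}\tau^k|\le1$, so $\|s_-\|\le\|y_-\|$. Each row of $L$ has Euclidean norm at most $\sqrt2$. Hence $\|(Ls_-)^i\|\le\sqrt{2m}\,\delta$. ∎

**Proof of (d).** All samples in this proof have the form $(x,x)$, so $\varphi_{XX}=\varphi_{YX}$. Two such samples conflict exactly when their distance is below a threshold that depends on $\gamma$.

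*Settling time.* Choose equally spaced points $a,b,c$ such that $b$ conflicts with both $a$ and $c$, while $a$ and $c$ do not conflict. Let $v_0,\dots,v_\ell$ be an induced path. Give a copy of $c$ to each agent on the path and a copy of $b$ to each agent off it. Give $a$ to $v_0$ as well.

Agents off the path reject everything that they receive, and agents on it accept only $a$. Thus $a$ travels along the path and enters the dictionary of $v_\ell$ exactly in round $\ell$.

*Stability constant.* Let $i$ and $\alpha\perp\mathbf 1$ attain the maximum that defines $\chi$. Translating the interval so that it contains $0$ in its interior, give agent $j$ the sample $(h\alpha_j,h\alpha_j)$, and let $h\downarrow0$. The features $u_j$ of these samples have Gram matrix

$$\Gamma_{jk}=e^{-h^2(\alpha_j-\alpha_k)^2/2}=1-\tfrac12h^2(\alpha_j-\alpha_k)^2+O(h^4).$$

For small $h$, all the samples conflict, so $S_j=\mathrm{span}\{u_j\}$. Since $\alpha$ is not constant, $S_0=\{0\}$. First-order perturbation of the simple top eigenvalue of $\mathbf 1\mathbf 1^\top$ gives

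$$\theta^2=1-\frac{\lambda_{\max}(\Gamma)}m=\frac{h^2\|\alpha\|^2}m+O(h^4).\tag{8}$$

By (a), $C^i(\infty)=u_i-\sum_jL_{ij}c_ju_j$, where the coefficients solve $\sum_kL_{jk}\Gamma_{jk}c_k=1$ for all $j$. This system is

$$(L+h^2F_h)c=\mathbf 1,\qquad (F_h)_{jk}=w_{jk}\frac{1-\Gamma_{jk}}{h^2}.$$

As $h\to0$, the matrix $F_h$ converges to a matrix $F_0$ with $\mathbf 1^\top F_0\mathbf 1=E(\alpha)>0$. Write $c=h^{-2}p\mathbf 1+\tilde c$ with $\tilde c\perp\mathbf 1$. The system becomes

$$pF_h\mathbf 1+(L+h^2F_h)\tilde c=\mathbf 1.$$

At $h=0$, this system in $(p,\tilde c)$ is invertible. Indeed, summing its equations determines $p$, and $L$ is invertible on $\mathbf 1^\perp$. Hence $p\to m/E(\alpha)$ and $\tilde c=O(1)$.

Because the rows of $L$ sum to zero,

$$\Big\|\sum_jL_{ij}u_j\Big\|^2=\sum_{j,k}L_{ij}L_{ik}\Gamma_{jk}=h^2(L\alpha)_i^2+O(h^4).$$

Combining these estimates with (8), we obtain

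$$\|C^i(\infty)\|=(1+o(1))\frac{m\,|(L\alpha)_i|}{hE(\alpha)}=(1+o(1))\frac{\sqrt m\,\chi}\theta .$$

By (8), $K\to\infty$. Part (c) supplies the matching upper bound for the other agents. ∎

## Appendix B: Proof of Theorem 2

Let $A^i_N$ be $\mathrm{CMP}$ of the first $N$ samples of agent $i$. These sets increase with $N$ and have size at most $M$. They therefore equal a fixed set $A^i$ for all large $N$.

Let $q_N$ be the $\mathbb P_{XY}$-measure of the points that conflict with no member of $A^i_N$. Then $\mathbb E q_N$ is the probability that sample $N+1$ is retained, so $\sum_N\mathbb Eq_N\le M$. Thus $q_N\to0$ almost surely, and $\mathbb P_{XY}$-almost every point conflicts with a member of $A^i$.

By independence, almost surely every sample of every other agent conflicts with a member of $A^i$. For all large $N$, no agent accepts a foreign sample, and the final dictionary of agent $i$ is $A^i$. Integrating (1) gives

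$$\|(I-P_i)\mathcal C\|\le\eta.\tag{9}$$

**Proof of (a).** Since $\mathbb P_X$ has no atoms, all samples almost surely have distinct inputs. By strict positive definiteness, for any finite set of these inputs, some function in the RKHS of $\kappa_1$ equals $1$ at a chosen input and $0$ at the others. Applying a vanishing linear combination of the operators $\varphi_\star(z)$ to this function shows that the chosen coefficient is zero.

The features of $A^1\cup A^2$ are therefore linearly independent, and $S_1\cap S_2=\{0\}$. Theorem 1(a) gives $\widehat C^i(t)\to0$ and $C^i(\infty)\perp S_i$. ∎

**Proof of (b).** The first sample $z_1=(x_1,y_1)$ of agent $i$ belongs to $A^i$. So $C^i_{XX}(\infty)$ is orthogonal to the unit vector $\varphi_{XX}(z_1)$ for all large $N$, and

$$\|C^i_{XX}(\infty)-\mathcal C_{XX}\|\ge\langle\mathcal C_{XX},\varphi_{XX}(z_1)\rangle=\int\kappa_1(x,x_1)^2\,d\mathbb P_X(x).$$

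The integral does not depend on $N$. It is almost surely positive, because $x_1$ lies in the support of $\mathbb P_X$, the kernel is continuous, and $\kappa_1(x_1,x_1)=1$. ∎

**Proof of (c).** Preservation of the average, the relation $C^i(\infty)\perp S_i$, and (9) give

$$\langle\bar C,\mathcal C\rangle=\frac1m\sum_i\big\langle C^i(\infty),(I-P_i)\mathcal C\big\rangle\le\frac\eta m\sum_i\|C^i(\infty)\|.$$

By the strong law of large numbers, the left side tends to $\|\mathcal C\|^2$. The triangle inequality finishes the proof. ∎

## Appendix C: Proof of Theorem 3

We use the following result.

**Fischer and Noever (2018, Theorem 1.1).** *Order the vertices of an $n$-vertex graph uniformly at random. In each round, select all remaining vertices that precede all their remaining neighbors, and delete them together with their neighbors. For every $c>0$, the graph becomes empty within $a_c\log n$ rounds with probability at least $1-n^{-c}$, where $a_c$ depends only on $c$.*

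**Proof of (a).** Let $\mathcal Z$ be the pooled set of samples. The tags are almost surely distinct, and $\mathrm{CMP}$ is always applied in tag order. Set $B_0=\emptyset$, and for $k\ge1$ define:

- $\mathcal Z_k$, the set of samples that conflict with no member of $B_{k-1}$;
- $I_k$, the set of $z\in\mathcal Z_k$ whose tag is smallest among the members of $\mathcal Z_k$ that conflict with $z$;
- $B_k=B_{k-1}\cup I_k$.

This is the process above, run on the conflict graph. Let $\Lambda$ be the number of nonempty sets $\mathcal Z_k$. The cited theorem gives the logarithmic bound on $\Lambda$. Each $I_k$ with $k\le\Lambda$ is nonempty and $B_\Lambda$ is coherent, so $\Lambda\le M$.

We claim that whenever $B_{k-1}\subseteq A\subseteq\mathcal Z$,

$$B_{k-1}\cup(A\cap I_k)\ \subseteq\ \mathrm{CMP}(A)\ \subseteq\ B_{k-1}\cup\mathcal Z_k.\tag{10}$$

We argue by induction on $k$. The inclusion $B_{k-1}\subseteq\mathrm{CMP}(A)$ is trivial for $k=1$, and otherwise follows from the claim for $k-1$. Since $\mathrm{CMP}(A)$ is coherent, the right inclusion in (10) follows.

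If some $z\in A\cap I_k$ were rejected, it would conflict with a retained sample that has a smaller tag. That sample cannot lie in $B_{k-1}$, because $z\in\mathcal Z_k$. It cannot lie in $\mathcal Z_k$, because $z\in I_k$. This contradiction proves (10).

Suppose now that every $\mathcal D^i$ contains $B_{k-1}$ by round $(k-1)\Delta$. By (10), from that round onward every agent that holds a member of $I_k$ transmits it. Each such member is held by its owner, so it reaches all agents by round $k\Delta$. By induction, every $\mathcal D^i$ contains $B_\Lambda$ from round $\Delta\Lambda$ onward. Applying (10) with $k=\Lambda+1$ gives

$$\mathrm{CMP}(\mathcal D^i(r))=B_\Lambda=\mathrm{CMP}(\mathcal Z)\qquad\text{for all } r\ge\Delta\Lambda. \qquad ∎$$

**Proof of (b).** All agents now use the same projection $P$, so (7) reduces to

$$C^i(t)=P\sum_j(W^t)_{ij}C^j(0)+(I-P)C^i(0).\tag{11}$$

The two terms are orthogonal and each has norm at most $\delta$. This gives the first bound. Subtracting $\bar C$ yields

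$$C^i(t)-\bar C=P\sum_j(W^t-J)_{ij}C^j(0)+(I-P)\big(C^i(0)-\bar C\big).\tag{12}$$

Since $\delta\le1$, the first term has norm at most $\sqrt m\,\sigma_t$. Every pooled sample conflicts with a member of the common dictionary. By (1), the second term has norm at most $2\eta$. ∎

**Proof of (c).** Put $N=n/m$. Let $\mathcal F$ be the $\sigma$-algebra generated by the tagged pooled samples, sorted by tag and with their owners erased. By (a), the projection $P$ is $\mathcal F$-measurable. So is $\bar C$, because the agents hold equally many samples.

Given $\mathcal F$, exchangeability makes the samples of each agent a uniformly random $N$-subset of the pool. Hence $\mathbb E[C^j(0)\mid\mathcal F]=\bar C$, and (11) gives $\mathbb E[C^i(t)\mid\mathcal F]=\bar C$. It follows that

$$\mathbb E\|C^i(t)-\mathcal C\|^2=\mathbb E\|\bar C-\mathcal C\|^2+\mathbb E\|C^i(t)-\bar C\|^2.$$

The first expectation on the right is at most $1/n$. For the second, we bound the two orthogonal terms in (12) separately.

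The rows of $W^t-J$ sum to zero, and the variables $C^j(0)-\mathcal C$ are independent and centered. After dropping $P$, the mean square of the first term in (12) is therefore at most

$$\sum_j(W^t-J)_{ij}^2\ \mathbb E\|C^j(0)-\mathcal C\|^2\le\sigma_t^2/N.$$

For the second term, condition on $\mathcal F$ and put $\xi_z=(I-P)(\varphi(z)-\bar C)$ for $z\in\mathcal Z$. These vectors sum to zero. Centering does not increase a mean square, so (1) gives

$$v:=\frac1n\sum_z\|\xi_z\|^2\le\eta^2 .$$

Two distinct draws without replacement have expected inner product $-v/(n-1)\le0$. The mean of $N$ such draws thus has mean square at most $\eta^2/N$.

The three contributions add up to at most $V_t/n$. ∎

**Proof of (d).** Put $D_\star=C^i_\star(t)-\mathcal C_\star$. By (c) and Markov's inequality, $\|D_{XX}\|^2+\|D_{YX}\|^2\le e^2$ with probability at least $1-\beta$. On this event, the self-adjoint operator $C^i_{XX}(t)+\varepsilon I$ is bounded below by $(\varepsilon/2)I$, and

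$$U^i_\varepsilon(t)-\mathcal U_\varepsilon=(D_{YX}-\mathcal U_\varepsilon D_{XX})\big(C^i_{XX}(t)+\varepsilon I\big)^{-1}.$$

For $f$ in the RKHS of $\kappa_1$, we have $\|\mathcal C_{YX}f\|\le\mathbb E|f(X)|\le\|\mathcal C_{XX}^{1/2}f\|$. Hence

$$\|\mathcal U_\varepsilon\|_{\rm op}\le\sup_{a\ge0}\frac{\sqrt a}{a+\varepsilon}=\frac1{2\sqrt\varepsilon}.$$

We conclude that $\|U^i_\varepsilon(t)-\mathcal U_\varepsilon\|\le e\big(1+\frac1{2\sqrt\varepsilon}\big)\frac2\varepsilon$, as claimed. ∎
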